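# How Far Must Common Randomness Reach? Symmetric PIR on Graphs with Keys of Bounded Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric private information retrieval (SPIR) from non-colluding servers whose storage is described by a graph. The common randomness consists of independent keys, and a key may be shared only by servers within graph distance $t$ of one another. For the path and the cycle on $N$ vertices, with $5\le t\le N-2$, we show that the optimal download per desired symbol lies between $\frac N2+\frac{N}{(t+1)\kappa_t}-1$ and $\frac N2+\frac{N}{t\kappa_t}+5$. Here $\kappa_t=\frac72 2^{\lfloor t/2\rfloor}$ for odd $t$, and $\kappa_t=\frac52 2^{t/2}$ for even $t$. The converse covers nonlinear schemes. On these graphs, a range of $2\log_2N-2\log_2\log_2N-O(1)$ is therefore necessary and sufficient to come within an additive constant of the download with fully replicated randomness. For arbitrary connected graphs, range $t\ge4$ costs at most a factor $1+O(1/t)$ over PIR, plus two messages, and a family of trees shows that the order $1/t$ cannot be improved.

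## I. Introduction

In private information retrieval (PIR) [1], [2], a user downloads one message from a group of servers, and no single server learns which one. Symmetric PIR (SPIR) [3], [4] also hides the remaining messages from the user, which requires randomness shared among the servers. In graph-based storage [5]–[8], servers are vertices, and each message is stored at the two ends of an edge.

Meel and Ulukus studied two placements of the randomness in this model. In [9], each edge has its own key, and a message-specific form of database privacy is imposed. The capacity of paths and cycles is then $\frac1N$. In [10], every server holds all the randomness, and the capacity of the same graphs is $\frac{2}{N+O(1)}$. Their later work [11] treats further graphs and multigraphs under these two placements.

The second placement nearly doubles the rate, but it gives the same secret to servers that are arbitrarily far apart. We ask how far a key actually has to reach to obtain this gain. Keys held by subsets of the parties are well studied in secure summation [12], including on rings [13]. There, the sums to be decoded are public. In SPIR, the set of answers over which a mask must cancel can depend on the desired index, and has to remain hidden. To our knowledge, the dependence of SPIR capacity on the range of the keys has not been considered.

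For long paths and cycles, we show that the extra download per server decays as $2^{-t/2}/t$ with the range $t$. We also determine the leading constant, which depends on the parity of $t$. For instance, keys shared by six consecutive servers already give more than $97\%$ of the fully replicated capacity as $N\to\infty$. This fast decay does not extend to all graphs: in the worst case, the relative loss has order $1/t$.

## II. System Model

Let $G$ be a connected simple graph with $N$ vertices (servers) and $K\ge2$ edges (messages). The messages $\mathcal W=\{W_1,\dots,W_K\}$ are independent and uniform on $\mathbb F_q^L$. On the path $\mathbb P_N$ and the cycle $\mathbb C_N$, message $W_e$ is stored at servers $e$ and $e+1$, with indices modulo $N$ on the cycle.

**Definition 1 (Range).** The common randomness $\mathcal R$ has *range $t$* if it is a collection of mutually independent keys, independent of $\mathcal W$, such that any two servers holding the same key are at distance at most $t$ in $G$. The number and sizes of the keys are unrestricted.

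Server $u$ stores messages $\mathcal W_u$ and keys $\mathcal R_u$. The user has private randomness $\mathcal Q$, independent of $(\mathcal W,\mathcal R)$, and follows the protocol. To retrieve $W_k$, the user sends server $u$ a query $Q_u^{[k]}$, which is a function of $\mathcal Q$. The answer $A_u^{[k]}$ is a function of $(Q_u^{[k]},\mathcal W_u,\mathcal R_u)$. As in [10], we require user privacy, reliability and database privacy, for all $u$ and $k$:

$$(Q_u^{[k]},A_u^{[k]},\mathcal W_u,\mathcal R_u)\sim(Q_u^{[1]},A_u^{[1]},\mathcal W_u,\mathcal R_u),\tag{1}$$

$$H(W_k\mid A_{1:N}^{[k]},\mathcal Q)=0,\tag{2}$$

$$I(\mathcal W\setminus\{W_k\};A_{1:N}^{[k]}\mid\mathcal Q)=0.\tag{3}$$

Let $D_t(G)$ be the infimum of $\frac1L\sum_uH(A_u^{[k]})$ over all such schemes of range $t$. The capacity is $1/D_t(G)$. We write $D_{\text{F-R}}(G)$ for the same quantity with fully replicated randomness, and $D_{\text{PIR}}(G)$ for PIR, where (3) is dropped. Then $D_t$ is nonincreasing in $t$, and $D_{\text{PIR}}\le D_{\text{F-R}}\le D_t$.

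It is known that $D_{\text{PIR}}(\mathbb P_N)=\frac N2$ [8] and $D_{\text{PIR}}(\mathbb C_N)=\frac{N+1}2$ [6]. For both graphs, $D_{\text{F-R}}\le D_{\text{PIR}}+\frac{N}{2(N-1)}$ [10].

## III. Main Results

Throughout, let $c=\lfloor t/2\rfloor$ and

$$\kappa_t=\begin{cases}7\cdot2^{c-1},&t\text{ odd},\\ 5\cdot 2^{c-1},&t\text{ even}.\end{cases}$$

**Theorem 1.** For $G\in\{\mathbb P_N,\mathbb C_N\}$ and $5\le t\le N-2$,

$$D_t(G)\le\frac N2+\frac{N}{t\kappa_t}+5 .$$

The scheme is linear, and is given in Sections IV-B and IV-C. The converse, proved in Section V-A, applies to every scheme.

**Theorem 2.** For $G\in\{\mathbb P_N,\mathbb C_N\}$ and $2\le t\le N-2$,

$$D_t(G)\ge\frac N2+\frac{N}{(t+1)\kappa_t}-1 .$$

For $t\ge5$ and $N\to\infty$, these bounds determine the extra download per server within a factor $1+\frac1t$. We do not close this factor for fixed $t$. Since $t\kappa_t=\Theta(t2^{t/2})$, the bounds locate the range at which full replication stops giving an unbounded saving.

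**Corollary 1.** Let $G\in\{\mathbb P_N,\mathbb C_N\}$ and $t=t(N)\ge1$. Then $D_t(G)-D_{\text{F-R}}(G)$ stays bounded as $N\to\infty$ if and only if $t2^{t/2}=\Omega(N)$, that is,

$$t\ge2\log_2N-2\log_2\log_2N-O(1).$$

The next result gives the worst case over all graphs.

**Theorem 3.**

(a) For every connected graph $G$ and every $t\ge4$,

$$D_t(G)\le\Big(1+\frac{2}{\lfloor t/4\rfloor}\Big)D_{\text{PIR}}(G)+2 .$$

(b) For every $t\ge2$, there are trees $\mathbb T_M$ with $D_{\text{F-R}}(\mathbb T_M)\to\infty$ and

$$\liminf_{M\to\infty}\frac{D_t(\mathbb T_M)}{D_{\text{F-R}}(\mathbb T_M)}\ge1+\frac1{2t+2}.$$

The two parts are proved in Sections IV-D and V-B.

## IV. SPIR Schemes with Keys of Bounded Range

### A. Motivating Example

In the PIR scheme for the path [8], the answers on each side of the desired edge combine to give half of the desired message. Masks added to these answers must therefore cancel on each side separately.

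Consider a key $R_j$ held by servers $j,\dots,j+t$, and let every server send one *spare* symbol that contains only randomness. When $W_j$ is desired, server $j$ is the only holder of $R_j$ on its side. It can still put $R_j$ on $t$ of its symbols, because the spares of the other $t$ holders can cancel them. Server $j+1$ can put $R_j$ on $2t$ symbols, because when $W_{j+1}$ is desired it is helped by both the spares and server $j$. The allowance keeps doubling from both ends of the interval until it covers a whole answer.

**Example 1.** For $t=5$, take $L=70$. Away from the ends of the path, each server sends $35$ main symbols and one spare. The spare uses all six keys of the server, and the main symbols use $R_j$ as follows.

| server | $j$ | $j+1$ | $j+2$ | $j+3$ | $j+4$ | $j+5$ |
|---|---|---|---|---|---|---|
| symbols using $R_j$ | 1–5 | 1–10 | 1–20 | 16–35 | 26–35 | 31–35 |

The download per server is $\frac{36}{70}$ of a message, compared with $\frac{35}{70}$ for PIR. The main task below is to show that such masks can both cancel and hide everything except the desired message.

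### B. Algorithm Description

We begin with $\mathbb P_N$. Symbols belong to a sufficiently large finite extension $\mathbb F$ of $\mathbb F_q$, which does not affect the rate. Each message has $t\kappa_t=2n$ symbols of $\mathbb F$. Put $\nu=2^{c-2}t$. Since $t\ge5$,

$$n=7\nu,\ \ \nu\ge t\quad(t\text{ odd}),\qquad n=5\nu,\ \ \nu\ge2t\quad(t\text{ even}).\tag{4}$$

Let $p_i=\min\{2^it,n\}$ for $i\ge0$, and $p_i=t$ for $i<0$. Thus $p_{c-2}=\nu$, $p_{c-1}=2\nu$, $p_c=4\nu$, and $p_i=n$ for $i>c$. Let $E_i\subseteq\mathbb F^n$ be the span of the first $p_i$ unit vectors. For $s\in[n]$, let $\alpha(s)=\min\{i\ge0:s\le p_i\}$.

*a) Common randomness assignment.* The keys are $R_1,\dots,R_{N-t}$, and $R_j$ is held by servers $j,\dots,j+t$. Server $u$ sends $n$ main symbols and one spare. For $0\le i\le t$, the spare uses $R_{u-i}$, and main symbol $s$ uses $R_{u-i}$ if

$$n-p_{t-i}<s\le p_i.\tag{5}$$

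A key index below $1$ is read as $1$, and an index above $N-t$ is read as $N-t$. In addition, servers $1$ and $2$ each send $2n$ *end* symbols that use only $R_1$. Servers $N-1$ and $N$ do the same with $R_{N-t}$.

The indices of the keys used by any symbol form an interval. This interval is nonempty: since $p_i+p_{t-1-i}\ge n$ for $0\le i<t$, condition (5) holds at $i=\alpha(s)$. Let $\Omega$ be the set of all answer symbols, and let $\Omega_j$ be the set of those that use $R_j$. None of this depends on the desired index.

*b) Decoding vectors.* Let $W_k$ be desired. Each symbol $\omega\in\Omega$ is given a vector $h_\omega\in\mathbb F^n\oplus\mathbb F^n$, depending on $k$. For $S\subseteq\Omega$, write $\langle S\rangle$ for the span of $\{h_\omega:\omega\in S\}$. The following lemma is proved in Section IV-C.

**Lemma 1.** The vectors can be chosen with the following properties.

1. There are invertible $n\times n$ matrices $\Phi_u$ such that main symbol $s$ of server $u$ has vector $(\phi,0)$ if $u\le k$, and $(0,\phi)$ if $u>k$, where $\phi$ is column $s$ of $\Phi_u$.
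2. For every $j$, deleting the symbols of any one server from $\Omega_j$ does not change $\langle\Omega_j\rangle$.
3. For $2\le j\le N-t$,
$$\Big\langle\bigcup_{j'<j}\Omega_{j'}\Big\rangle\cap\Big\langle\bigcup_{j'\ge j}\Omega_{j'}\Big\rangle\subseteq\langle\Omega_{j-1}\cap\Omega_j\rangle .$$

Define the decoder $h(z)=\sum_\omega z_\omega h_\omega$ on $\mathbb F^\Omega$. Let $Z=\ker h$, and let $Z_j$ consist of the vectors of $Z$ supported on $\Omega_j$.

*c) Query generation.* The user draws the following objects independently and uniformly:

- for each $e\ne k$, an $n\times2n$ matrix of rank $n$, denoted by both $B_e'$ and $B_e''$;
- an invertible $2n\times2n$ matrix, with upper half $B_k'$ and lower half $B_k''$;
- for each $j$, a linear surjection $T_j:\mathbb F^{|\Omega_j|}\to Z_j$.

Server $u$ receives $\Phi_u^{-1}B_u'$ and $\Phi_u^{-1}B_{u-1}''$, omitting a matrix whose message does not exist. It also receives, for each $j$, the rows of $T_j$ indexed by its own symbols in $\Omega_j$.

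*d) Answer formation.* The key $R_j$ is uniform on $\mathbb F^{|\Omega_j|}$. Before masking, the main symbols of server $u$ are

$$\Phi_u^{-1}\big(B_u'W_u-B_{u-1}''W_{u-1}\big),\tag{6}$$

and the spare and end symbols are zero. This layer is the path PIR scheme of [8], written in random bases. Each symbol $\omega$ is then masked by adding $\sum_j(T_jR_j)_\omega$.

*Reliability:* The mask lies in $Z$, and (6) telescopes on each side of edge $k$. Applying $h$ to the answers therefore gives $(B_k'W_k,-B_k''W_k)$, which determines $W_k$.

*User privacy:* For every $k$, the message matrices received by a server are independent and uniform among matrices of rank $n$. By property 2, any values on that server's symbols in $\Omega_j$ extend to a vector of $Z_j$. Its rows of $T_j$ thus have full row rank. The law of $T_j$ is invariant under right multiplication by invertible matrices, so these rows form a uniform matrix of full row rank. All parts of the query are independent, and their laws do not depend on $k$. This gives (1).

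*Database privacy:* We claim that $\sum_jZ_j=Z$. Suppose that $z\in Z$ is supported on $\bigcup_{j'\ge j-1}\Omega_{j'}$. Write $z=z'+z''$, with $z'$ supported on $\Omega_{j-1}$ and $z''$ supported on $\bigcup_{j'\ge j}\Omega_{j'}$. By property 3,

$$h(z')=-h(z'')=h(y)$$

for some $y$ supported on $\Omega_{j-1}\cap\Omega_j$. Then $z'-y\in Z_{j-1}$, while $z''+y\in Z$ is supported on $\bigcup_{j'\ge j}\Omega_{j'}$. Repeating this for $j=2,\dots,N-t$ proves the claim.

Hence, given $\mathcal Q$ and $\mathcal W$, the total mask is uniform on $Z$. The answers are then uniform on the coset $h^{-1}(B_k'W_k,-B_k''W_k)$. This law depends on the messages only through $W_k$, which gives (3).

*Download:* The user downloads $N(n+1)+8n$ symbols for $2n$ desired symbols. Therefore,

$$D_t(\mathbb P_N)\le\frac N2+\frac N{t\kappa_t}+4.$$

For $\mathbb C_N$, run the scheme for $\mathbb P_{N+1}$ and let server $1$ also act as server $N+1$. Distances do not increase. The two queries of this server are independent, because one comes from the matrices for $W_1$ and $R_1$, and the other from those for $W_N$ and $R_{N+1-t}$. User privacy is thus preserved, and the download grows by less than one message. This proves Theorem 1, given Lemma 1.

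### C. Proof of Lemma 1

Call servers $u\le k$ *left* and the others *right*. Define the *level* of main symbol $s$ of server $u$ as

$$\min\{c+1,\ k-u+\alpha(s)\}\ \ \text{(left)},\qquad\min\{c+1,\ u-k-1+\alpha(n+1-s)\}\ \ \text{(right)}.$$

We require the column of $\Phi_u$ for a symbol of level $\ell$ to lie in $E_\ell$. We require the vector of each spare to lie in $E_0\oplus E_0$. All entries not forced to be zero are free parameters. Reversing the order of both the servers and the main symbols exchanges the two sides and preserves (5).

At each of servers $1$ and $2$, choose the $2n$ end vectors to span the same space as the main and spare symbols in $\Omega_1$. Do likewise for $\Omega_{N-t}$. Property 2 then holds for these two keys.

Let $2\le j\le N-t$. By (5), a left main symbol of server $u$ that uses a key of index at least $j$ has $\alpha(s)\le u-j$. Its level is thus at most $k-j$. Together with the mirror argument, this gives

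$$\Big\langle\bigcup_{j'\ge j}\Omega_{j'}\Big\rangle\subseteq E_{k-j}\oplus\mathbb F^n,\qquad\Big\langle\bigcup_{j'<j}\Omega_{j'}\Big\rangle\subseteq\mathbb F^n\oplus E_{j+t-k-2}.\tag{7}$$

*Reduction to blocks.* We consider two types of sets of symbols, called blocks.

- Type I is $\Omega_j$ with one of its $t+1$ servers deleted, for $2\le j<N-t$. Here put $m=t$.
- Type II is $\Omega_{j-1}\cap\Omega_j$, for $2\le j\le N-t$. Here put $m=t-1$.

In both types, server $j+i$ is said to be at *position* $i$, for $0\le i\le m$. Unless deleted, it contributes its spare and the main symbols with $n-p_{m-i}<s\le p_i$. Every block has exactly $t$ spares. Before deletion, the numbers of main symbols at successive positions are as follows.

| block | main symbols at positions $0,\dots,m$ |
|---|---|
| I, $t$ odd | $p_0,\dots,p_{c-1},\,4\nu,\,4\nu,\,p_{c-1},\dots,p_0$ |
| I, $t$ even | $p_0,\dots,p_{c-1},\,3\nu,\,p_{c-1},\dots,p_0$ |
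| II, $t$ odd | $p_0,\dots,p_{c-1},\,\nu,\,p_{c-1},\dots,p_0$ |
| II, $t$ even | $p_0,\dots,p_{c-2},\,\nu,\,\nu,\,p_{c-2},\dots,p_0$ |

Put $\lambda=k-j$ and $\mu=m-1-\lambda$. By (7), each block lies in $E_\lambda\oplus E_\mu$, and properties 2 and 3 follow if each block spans this space.

It suffices to find a separate choice of the parameters for each block. Indeed, such a choice shows that a suitable minor is a nonzero polynomial in the parameters. Each $\det\Phi_u$ is also a nonzero polynomial, since $\Phi_u$ may be the identity on the left and the order-reversing permutation on the right. Over a large enough field, the product of these finitely many polynomials is nonzero at some point. This step is the usual argument of algebraic network coding [14].

Fix a block. Call its left side *good* if the parameters can be chosen so that the first components of its left main symbols and its $t$ spares span $E_\lambda$. Call the side *strong* if the main symbols alone suffice. Define the same terms on the right with $E_\mu$. If one side is strong and the other is good, set the spares' components on the strong side to zero. The block then spans $E_\lambda\oplus E_\mu$. We show that this situation always occurs.

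*A counting rule.* Suppose $\lambda\ge0$, and let $\Lambda=\min\{\lambda,c+1\}$. Take a collection of left main symbols of the block in which all symbols of server $k$ have level $\Lambda$, possibly together with the $t$ spares. We claim that if it has at least $p_\Lambda$ members, it can be made to span $E_\Lambda=E_\lambda$.

For $\ell<\Lambda$, the number of members of level at most $\ell$, with spares counted at level $0$, is at most

$$t+\sum_{l=1}^{\ell}p_{\ell-l}=p_\ell.\tag{8}$$

List the members by increasing level. By (8), we may give the $r$-th member the $r$-th unit vector for every $r\le p_\Lambda$. This proves the claim.

*Case 1: $\lambda\ge m$.* The whole block is on the left, and $\mu<0$. The right side is good, since the spares can span $E_0$. If server $k$ is present, it is at position $m$, and its symbols have $s>n-t\ge p_c$, hence level $c+1$. In the order of the table above, the block has at least

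$$12\nu-2t,\qquad8\nu-2t,\qquad9\nu-2t,\qquad6\nu-2t$$

main symbols. By (4), each number is at least the corresponding $n$. Thus the left side is strong. The case $\mu\ge m$ is the mirror image.

*Case 2: $0\le\lambda,\mu<m$.* Suppose first that $\lambda\le m-c-1$. Then every position $i\le\lambda$ contributes all $s\le p_i$. If server $k$ is present, it can span $E_\lambda$ alone, and the left side is strong. If it is deleted, the other left positions and the spares number exactly $p_\lambda$ by (8), and the left side is good.

For the remaining values of $\lambda$, count all main symbols at positions $0,\dots,\Lambda-1$, and those at position $\Lambda$ with $s>p_{\Lambda-1}$. The counting rule applies to this collection, and its size is as follows.

| block | $\lambda$ | target $p_\Lambda$ | size before deletion | largest loss from deletion |
|---|---|---|---|---|
| I, $t$ odd | $\ge c+1$ | $7\nu$ | $11\nu-t$ | $4\nu$ |
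| I, $t$ even | $c$ | $4\nu$ | $6\nu-t$ | $2\nu$ |
| I, $t$ even | $\ge c+1$ | $5\nu$ | $8\nu-t$ | $3\nu$ |
| II, $t$ odd | $c$ | $4\nu$ | $5\nu-t$ | $0$ |
| II, $t$ odd | $\ge c+1$ | $7\nu$ | $7\nu-t$ | $0$ |
| II, $t$ even | $c-1$ | $2\nu$ | $3\nu-t$ | $0$ |
| II, $t$ even | $c$ | $4\nu$ | $4\nu-t$ | $0$ |
| II, $t$ even | $\ge c+1$ | $5\nu$ | $5\nu-t$ | $0$ |

In each row, the size minus the loss plus $t$ reaches the target. So the left side is always good. Since $\nu\ge t$, it is also strong in type I when no left server is deleted, and in type II when $\lambda\le c-1$. The mirror statements hold on the right.

In type I, one of the two sides has no deleted server. In type II, $\lambda+\mu=t-2$ gives $\min\{\lambda,\mu\}\le c-1$. In both types, one side is strong and the other is good. $\blacksquare$

### D. Achievability for General Graphs

We prove Theorem 3(a). Following the idea of Naor and Pinkas [15], the user runs PIR on encrypted messages and fetches the required pad separately. For the pads, we use the two-server SPIR scheme of [3], [4] within clusters of small radius.

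Let $r=c-1$. Choose a maximal set of vertices, called centers, at pairwise distance greater than $2r$. Assign each edge to a center within distance $2r$ of one of its endpoints. For each center $g$, fix a neighbor $g'$.

For each edge $e$ assigned to $g$, a uniform pad $P_e\in\mathbb F_q^L$ is held by $g$, $g'$ and the endpoints of $e$. These servers are within distance $2r+2\le t$ of one another. A further uniform key $S_g\in\mathbb F_q^L$ is held by $g$ and $g'$.

The user runs any PIR scheme on the messages $W_e+P_e$. Independently, the user draws uniform coefficients $\xi_e\in\mathbb F_q$. For each center, servers $g$ and $g'$ return, respectively,

$$S_g+\sum_e\xi_eP_e\qquad\text{and}\qquad S_g+\sum_e\big(\xi_e+\mathbb 1\{e=k\}\big)P_e,$$

where the sums run over the edges assigned to $g$.

Each server sees independent uniform coefficients, so (1) holds. The new answers are equivalent to $P_k$ together with uniform noise independent of all messages and pads. Hence $W_k$ is recovered, and every other message remains one-time padded. The extra download is $2L$ per center. With full replication, one center can serve all edges, so

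$$D_{\text{F-R}}(G)\le D_{\text{PIR}}(G)+2.\tag{9}$$

If there is only one center, we are done. Otherwise, the balls of radius $r$ around the centers are disjoint, and each contains a path on $r+1$ vertices. Each ball therefore contains a matching of size $\lfloor t/4\rfloor$.

In any PIR scheme, the answers of two adjacent servers have total entropy at least $L$; see (11) below. Thus $D_{\text{PIR}}(G)$ is at least the size of any matching. The number of centers is at most $D_{\text{PIR}}(G)/\lfloor t/4\rfloor$, which proves Theorem 3(a).

## V. Upper Bounds on SPIR Capacity

Fix any scheme of range $t$. Call the messages and the keys *sources*. For a set $X$ of sources, write

$$H_X(\,\cdot\,)=\tfrac1L H(\,\cdot\mid\text{all sources outside }X,\ \mathcal Q).$$

Given $\mathcal Q$, an answer is a function of the sources, and this function is selected by the server's own query. By (1), $H_X(A_u^{[k]})$ is therefore independent of $k$, as in [10, Lemmas 1 and 2]. We drop the superscript on single answers. Define

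$$d_u=\tfrac1LH(A_u\mid\mathcal Q),\qquad x(I)=\sum_{u\in I}\Big(d_u-\frac12\Big).$$

The normalized download is at least $\sum_ud_u$.

**Lemma 2.** Let $Y$ be a subset of the answers $A^{[k]}_{1:N}$.

(a) For disjoint sets of sources $X$ and $X'$, we have $H_X(Y)\le H_{X\cup X'}(Y)\le H_X(Y)+H_{X'}(Y)$.

(b) If $X\subseteq\mathcal W\setminus\{W_k\}$, then $H_X(Y)\le H_{\mathcal R}(Y)$.

**Proof:** The first inequality holds because conditioning reduces entropy. For the second, condition throughout on $\mathcal Q$ and the sources outside $X\cup X'$. Independence gives $I(Y;X)\le I(Y;X\mid X')=H(Y\mid X')$. Adding $H(Y\mid X)$ to both sides proves (a).

For (b), conditions (2) and (3) give $I(\mathcal W\setminus\{W_k\};Y\mid W_k,\mathcal Q)=0$. Hence $LH_X(Y)\le H(Y\mid W_k,\mathcal Q)=H(Y\mid\mathcal W,\mathcal Q)=LH_{\mathcal R}(Y)$. $\blacksquare$

Consider a path in $G$ whose servers are numbered consecutively, with $W_e$ stored at $e$ and $e+1$. Let

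$$a_e=H_{W_e}(A_e),\qquad b_e=H_{W_e}(A_{e+1}).\tag{10}$$

When $W_e$ is desired and all other sources are fixed, these two answers determine $W_e$. This gives the bound of [7, Lemma 3]:

$$a_e+b_e\ge1.\tag{11}$$

As in [10, Lemma 4], we apply the chain rule in both directions. From left to right, it gives $H_{W_{v:w-1}}(A^{[k]}_{v:w})\ge\sum_{e=v}^{w-1}a_e$. From right to left, it gives the same bound with $b_e$. Averaging, we obtain for every $k$ and $v\le w$,

$$H_{W_{v:w-1}}(A^{[k]}_{v:w})\ge\frac{w-v}2.\tag{12}$$

The next lemma says that key material which is new at a server next to the desired edge must be paid for by extra download nearby.

**Lemma 3.** Let $I=\{v,\dots,w\}$, with $w>v$, be a path in $G$. Let $X$ be a set of keys. Let $Y$ consist of the answers, for desired message $W_v$, of all servers outside $I$ that hold a key of $X$. Then

$$H_X(A_v^{[v]}\mid Y)\le x(I).$$

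In particular, $x(I)\ge0$.

**Proof:** All answers below are for index $v$. Let $X'=X\cup W_{v:w-1}$, and fix $\mathcal Q$ and the sources outside $X'$. All answers other than $Y$ and $A_I$ are now constant, so $(Y,A_I)$ determines $W_v$. Moreover, $Y$ is a function of $X$, and is thus independent of $W_v$. Therefore,

$$\begin{aligned}\sum_{u\in I}d_u&\ge H_{X'}(A_I\mid Y)=1+H_{X'\setminus\{W_v\}}(A_I\mid Y)\\&\ge1+H_X(A_v\mid Y)+H_{W_{v+1:w-1}}(A_{v+1:w})\\&\ge H_X(A_v\mid Y)+\frac{|I|}2 .\end{aligned}$$

In the second line, we apply the chain rule and then condition its last term on $X$, which fixes both $A_v$ and $Y$. The third line is (12). $\blacksquare$

### A. Converse for $\mathbb P_N$ and $\mathbb C_N$

If $N\le3t$, Theorem 2 follows from $D_t\ge D_{\text{PIR}}\ge N/2$. Assume that $N>3t$.

Every set of diameter at most $t$ now lies within $t+1$ consecutive servers. To see this on the cycle, place one member at $0$, so that all members lie in $[-t,t]$. The outer arc between the two extreme members has length at least $N-2t>t$, so the inner arc has length at most $t$.

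By grouping keys, we may thus assume that they are $R_j$, held by servers $j,\dots,j+t$. On the path, nonexistent keys and the answers of nonexistent servers are treated as constants. Put

$$\Delta=x([N]),\qquad\Gamma=(t+1)\Delta+1.$$

For $v\in[K]$, let $I_v=\{v,\dots,v+t\}$, truncated at $N$ on the path. We claim that

$$\sum_{v\in[K]}x(I_v)\le\Gamma.\tag{13}$$

On the cycle, the sum equals $(t+1)\Delta$. On the path, split the values of $v$ into residue classes modulo $t+1$. The intervals in one class are disjoint. They cover $[N]$ except possibly for an initial interval and the vertex $N$. An uncovered interval has $x\ge0$ by Lemma 3, unless it is a single vertex, in which case $x\ge-\frac12$. Over all classes, single vertices occur twice, once at each end. This proves (13).

*The use of keys can at most double at each step.* For $0\le i\le t$, define

$$\sigma_v(i)=H_{R_{v-i:v}}(A_v),\qquad\pi_v(i)=H_{R_{v-i:v}}\big(A^{[v]}_{v-i:v}\big),\qquad\tau_v(i)=H_{R_{v-t:v-t+i}}(A_v).$$

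The holders of $R_{v-i:v}$ outside $I_v$ are the servers $v-i,\dots,v-1$. Among these keys, server $v-l$ holds only $R_{v-i:v-l}$. Lemma 3 and subadditivity give

$$\sigma_v(i)\le\pi_v(i)\le x(I_v)+\sum_{l=1}^i\sigma_{v-l}(i-l).\tag{14}$$

User privacy enters here: $\sigma_{v-l}$ has the same value whether $W_v$ or $W_{v-l}$ is desired. Let $\Pi(i)=\sum_{v\in[K]}\pi_v(i)$. Summing (14) and using (13) gives $\Pi(i)\le\Gamma+\sum_{i'<i}\Pi(i')$. By induction,

$$\sum_{v\in[K]}\sigma_v(i)\le\Pi(i)\le2^i\Gamma.\tag{15}$$

The reflection $u\mapsto N+1-u$ exchanges $\sigma$ and $\tau$. Hence,

$$\sum_{v=2}^N\tau_v(i)\le2^i\Gamma.\tag{16}$$

*Two adjacent answers need enough key.* Let $i=\lceil t/2\rceil$, so that $1\le i\le t-1$. For $3\le v\le N-1$, let $Y=(A_{v-1}^{[v]},A_v^{[v]})$. Then

$$\begin{aligned}b_{v-2}+b_{v-1}&\le H_{W_{v-2:v-1}}(Y)\le H_{\mathcal R}(Y)\\&\le\pi_v(i)+\tau_{v-1}(t-i)+\tau_v(t-i-1).\end{aligned}\tag{17}$$

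The first inequality is the chain rule, starting with $A_v$. The second is Lemma 2(b). For the third, apply Lemma 2(a) to $R_{v-i:v}$ and the remaining keys. Among the remaining keys, server $v-1$ holds $R_{v-1-t:v-i-1}$, and server $v$ holds $R_{v-t:v-i-1}$.

Summing (17) over $v$ and using (15) and (16), we obtain

$$2\sum_{e=2}^{N-3}b_e\le\big(2^i+2^{t-i}+2^{t-i-1}\big)\Gamma=\kappa_t\Gamma .$$

By reflection, $2\sum_{e=3}^{N-2}a_e\le\kappa_t\Gamma$. We average the two bounds and apply (11) for $3\le e\le N-3$. This yields

$$N-5\le\kappa_t\big((t+1)\Delta+1\big).$$

Since $\kappa_t\ge5$ and $t\ge2$, it follows that $\Delta\ge\frac{N}{(t+1)\kappa_t}-1$. The normalized download is at least $\frac N2+\Delta$, which proves Theorem 2.

### B. Converse for a Family of Trees

Let $\mathbb T_M$ consist of $M$ disjoint paths on $t+1$ vertices, called legs, and a hub joined to one end of each leg. Its edges split into the $M$ legs and a star with $M$ edges. PIR on such a star is possible with normalized download $O(\sqrt M)$ [7].

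Run independent PIR schemes on these $M+1$ subgraphs, using an arbitrary index in those that do not contain the desired message. With (9), this gives

$$D_{\text{F-R}}(\mathbb T_M)\le\frac{M(t+1)}2+O(\sqrt M).\tag{18}$$

Also $D_{\text{F-R}}(\mathbb T_M)\ge M$ by (11), since the tree has a matching of size $M$.

Now fix a scheme of range $t$ and a leg $I=\{1,\dots,t+1\}$, numbered from its leaf. We bound $x(I)$ in two ways.

First, let $X$ be the set of keys held by the leaf. All their holders lie in $I$. Database privacy for any index other than $1$ shows that $A_1$ is independent of $W_1$ given $\mathcal Q$, so $H_X(A_1)=d_1$. Lemma 3 then gives

$$x(I)\ge d_1.\tag{19}$$

Second, let $W_2$ be desired, and fix all sources except $W_{1:t}$. The answers of the leg determine $W_2$. By the chain rule and (12),

$$\sum_{u\in I}d_u\ge1+H_{W_1}(A_2)+H_{W_{3:t}}\big(A^{[2]}_{3:t+1}\big)\ge1+b_1+\frac{t-2}2 .$$

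Since $b_1\ge1-a_1\ge1-d_1$, this gives

$$x(I)\ge\frac12-d_1.\tag{20}$$

Adding (19) and (20) shows that $x(I)\ge\frac14$ for every leg. Therefore,

$$D_t(\mathbb T_M)\ge\frac{M(t+1)}2+\frac M4 .$$

Dividing by (18) and letting $M\to\infty$ proves Theorem 3(b).
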